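\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[inline]{enumitem}

\newcommand{\K}{\mathbb{F}_2}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tc}[1]{\langle #1\rangle}
\newcommand{\pc}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Active Learning Beyond Pomset Recognizers:\\
Unambiguous Fork-Join Programs with Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Active Learning Beyond Pomset Recognizers}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Active learning algorithms for series-parallel pomsets infer finite algebras called pomset recognizers.
Such an algebra may be exponentially larger than the program it models, and none exists if the program spawns, say, any number of producers and as many consumers.
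We move past these algebras by
\begin{enumerate*}
\item proving that, for every fixed $\kappa$, unambiguous fork-join programs that test at most $\kappa$ linear inequalities on thread counts per fork can be learnt exactly, in time polynomial in the sizes of the program and of the largest counterexample,
\item introducing linear recognizers as hypotheses, whose equivalence with a program is decidable, and
\item extending the result to succinctly described wide forks, provided that threads carry observable names and that each name is constrained separately.
\end{enumerate*}
Every language of a branching automaton is accepted by such a program for some $\kappa$.
Dropping unambiguity would break RSA, and a polynomial dependence on $\kappa$ would yield a polynomial learner for DNF formulas.
\end{abstract}

\section{Introduction}

An execution of a sequential system is a word.
When a program can fork threads and wait for them, its events are only partially ordered, and an execution is a \emph{series-parallel pomset}.
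For instance, $s(a \parallel a \parallel b \parallel b)j$ describes a run that starts with $s$, lets two producers $a$ and two consumers $b$ act concurrently, and ends with $j$.

The standard automata for these executions are the \emph{branching automata} of Lodaya and Weil~\cite{LW00,LW01}, whose languages are called \emph{rational}.
A strict subclass, the \emph{recognizable} languages, is described by finite algebras known as \emph{pomset recognizers} (PRs).

In \emph{active learning}~\cite{Angluin}, a learner identifies an unknown language by means of \emph{membership queries} (MQs), which ask whether an execution belongs to it, and \emph{equivalence queries} (EQs), which submit a hypothesis and obtain a counterexample if it is wrong.
Van Heerdt et al.~\cite{HKRS} showed how to learn PRs.
Pommellet et al.~\cite{PADDP} then improved both the learner and its treatment of counterexamples.
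Two limitations are inherent to the algebra being learnt:
\begin{itemize}
\item A PR cannot compare numbers of threads.
The rational language in which $k$ producers run alongside $k$ consumers, for any $k$, has no PR.
The algorithms of~\cite{HKRS,PADDP} never halt on it.
\item A PR does not avoid state explosion.
The language $\{a_1 \parallel \dots \parallel a_n\}$ needs at least $2^n$ states, because a parallel context tells any two subsets of the threads apart.
An automaton that reads interleavings does as well.
\end{itemize}

We ask whether a concurrent program can instead be learnt in time polynomial in \emph{its own size}, whether or not it has a PR.
In our programs, a fork may start any number of threads, recursively, subject to a finite-state condition and to $\kappa$ linear inequalities on the numbers of threads of each kind.
The learner sees neither the kinds of the threads nor the inequalities.
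We obtain the following results:
\begin{description}
\item[A polynomial learner.]
Given $\kappa$, the language of an unambiguous program of size $n$ can be learnt with $n^{O(\kappa+1)}$ EQs and in time $(n+m)^{O(\kappa+1)}$, where $m$ is the size of the largest counterexample (Theorem~\ref{th:main}).
Every rational language has such a program for some $\kappa$, and every PR is equivalent to one of polynomial size with $\kappa = 0$ (Proposition~\ref{prop:expr}).

\item[A class of hypotheses.]
The learner submits \emph{linear recognizers} rather than programs.
For fixed $\kappa$, those it submits can be evaluated in polynomial time.
Their equivalence with a program is decidable (Proposition~\ref{prop:equiv}).

\item[Wide forks.]
If threads have observable names and a fork constrains each name separately, the cost is polynomial in the number of names (Theorem~\ref{th:wide}).
This covers the second example above.

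\item[Limits.]
Removing unambiguity contradicts standard cryptographic assumptions, and a running time polynomial in $\kappa$ would solve the problem of learning DNF formulas (Proposition~\ref{prop:hard}).
\end{description}

The algorithm counts runs modulo $2$.
Threads then become vectors, and a fork becomes a linear form on a polynomial ring.
This ring has infinite dimension, which raises two difficulties.
The form must be described finitely, which we do by using the linearity of squaring in characteristic $2$.
It must also be evaluated on products that have exponentially many monomials.
We give a procedure that either finds rewriting rules making this evaluation polynomial, or exhibits a matrix whose rank is too large for a small program.

\subsection{Related works}

\paragraph{Pomset languages.}
Bedon~\cite{Bedon} proved that rational pomset languages are closed under complement and characterized them by a logic with Presburger constraints.
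Similar constraints occur in automata on unordered trees~\cite{SSM}.
Our programs and the determinization behind Proposition~\ref{prop:expr} follow these works.

\paragraph{Active learning through linear algebra.}
Weighted automata over a field are learnable in polynomial time, both on words~\cite{BBBKV} and on ranked trees~\cite{HO,MW}.
Learning unambiguous machines by counting their runs modulo $2$ is a known application; see for instance~\cite{AAF}.
Our tables and our treatment of sequential composition come from these algorithms, and the case $\kappa = 0$ essentially follows from them.
However, they require a Hankel matrix of finite rank, whereas that of the producer-consumer language contains an infinite identity matrix.

\paragraph{Commutative structures.}
Takada~\cite{Takada} studied query learning of semilinear sets whose coordinates are given.
In our setting, a coordinate counts the threads of an unknown language that is itself defined through forks.
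Our use of squaring is borrowed from the proof of Christol's theorem~\cite{Christol}.
Our rewriting rules are built and applied in the manner of Sakata~\cite{Sakata} and Faug\`ere et al.~\cite{FGLM}.
Monomials with few divisors play a similar role in identity testing~\cite{FGS}.

\section{Preliminary Definitions}

\subsection{Series-parallel pomsets and contexts}

\emph{Pomsets} over a finite alphabet $\Sigma$ are built from $\varepsilon$ and letters with two associative operations $\cdot$ and $\parallel$.
The second is commutative, and $\varepsilon$ is neutral for both.
The \emph{size} $|w|$ is the number of occurrences of letters in $w$.

A non-empty pomset is of exactly one of three \emph{shapes}: a letter, a \emph{sequential} pomset $w_1w_2$, or a \emph{parallel} pomset $w_1 \parallel w_2$, where $w_1, w_2 \neq \varepsilon$.
A \emph{thread} is a letter or a sequential pomset.
A \emph{block} is a letter or a parallel pomset.
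Every pomset is a unique sequence of blocks, and every parallel pomset is a unique multiset of at least two threads, its \emph{components}~\cite{Gischer}.
Iterating these factorizations yields the \emph{decomposition tree} of a pomset.

A \emph{context} $c$ is a pomset with one occurrence of an extra letter $\square$, and $c[w]$ results from substituting $w$ for it.
The context is \emph{guarded} if $\square$ is not a child of a parallel node in its decomposition tree.
Thus $\square$ is guarded, and so are $c[\square \cdot w]$ and $c[w \cdot \square]$ for any $c$ and any $w \neq \varepsilon$.

We identify a language $L$ with its characteristic function, valued in the two-element field $\K$.
One MQ reveals $L(\varepsilon)$, which can be stored as a separate bit.
From now on, all pomsets are non-empty.

\subsection{Fork-join programs}

\begin{definition}[Programs]
A \emph{program with $\kappa$ counters} has a finite set $Q$ of states, sets $Q_0, Q_1 \subseteq Q$ of initial and final states, letter transitions in $Q \times \Sigma \times Q$, and finitely many forks.
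A \emph{fork} $f$ consists of:
\begin{itemize}
\item a source $p_f \in Q$ and a target $q_f \in Q$;
\item a finite commutative monoid $M_f$, which defines the commutative monoid $W_f = M_f \times \Z^\kappa$ of \emph{weights};
\item a finite set $D_f \subseteq Q \times W_f \times Q$ of \emph{branches};
\item a \emph{guard} $G_f = P_f \times \{\eta \in \Z^\kappa \mid \eta \geq b_f\}$, where $P_f \subseteq M_f$, $b_f \in \Z^\kappa$, and vectors are compared entrywise.
\end{itemize}
Its \emph{size} is the least $n \geq 3$ that bounds $|\Sigma|$, $|Q|$, $\sum_f |M_f|$, and the absolute values of the integers in its branches and guards.
\end{definition}

A \emph{run} from $p$ to $q$ is defined by induction on the pomset:
\begin{itemize}
\item On a letter $a$, it is a transition $(p,a,q)$.
\item On a sequence of $k \geq 2$ blocks, it consists of states $p = p_0, \dots, p_k = q$ and of a run from $p_{i-1}$ to $p_i$ on the $i$-th block, for each $i$.
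\item On a parallel pomset with components $y_1, \dots, y_k$, listed in a fixed order, it consists of a fork $f$ from $p$ to $q$ and, for each $i$, of a branch $(p_i,\omega_i,q_i) \in D_f$ and a run from $p_i$ to $q_i$ on $y_i$.
We require that $\omega_1 \cdots \omega_k \in G_f$.
\end{itemize}
A run from $Q_0$ to $Q_1$ is \emph{accepting}.
The language of the program is the set of pomsets that have an accepting run.
The program is \emph{unambiguous} if no pomset has two of them.

Intuitively, $M_f$ expresses conditions such as ``this branch is taken exactly once'', while the counters compare numbers of threads.

\begin{example}
\label{ex:pc}
Take a single fork from the initial to the final state, with a trivial monoid and $b_f = (0,0)$.
One branch reads $a$ and has weight $(1,-1)$; the other reads $b$ and has weight $(-1,1)$.
This unambiguous program accepts the parallel compositions of $k$ letters $a$ and $k$ letters $b$, for $k \geq 1$.
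\end{example}

\begin{proposition}
\label{prop:expr}
The language of any branching automaton is accepted by an unambiguous program, which can be computed.
The language of a PR with $N$ states is accepted by an unambiguous program without counters, of size $O(N^3 + |\Sigma|)$.
\end{proposition}

The proof is in Appendix~\ref{app:expr}.
The first translation involves a determinization, and we claim no polynomial bound for it.

\subsection{Linear automata}

A \emph{linear automaton} of dimension $r$ consists of a row vector $\alpha$, two $r \times r$ matrices $A_0$, $A_1$, and a column vector $\beta$ over $\K$.
On a bit string $\sigma = \sigma_0 \cdots \sigma_{l-1}$, it reaches the \emph{state vector} $\alpha A_{\sigma_0} \cdots A_{\sigma_{l-1}}$ and outputs its product with $\beta$.
The \emph{rank} of a function $\varphi \colon \{0,1\}^* \to \K$ is that of its Hankel matrix $(\varphi(\sigma\sigma'))_{\sigma,\sigma'}$.

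For $d \geq 1$, a bit string $\sigma$ is a \emph{code} of the vector $\val(\sigma) \in \N^d$ whose $j$-th entry is $\sum_i 2^i \sigma_{id+j-1}$, missing bits being $0$.
A linear automaton defines a function on $\N^d$ through its outputs on shortest codes.
With one more coordinate, which stores the output reached after the last $1$ (initially, the output on the empty string), it gives the same output on all the codes of a vector.
We assume this done whenever an automaton describes a function on $\N^d$.

Since codes are exponentially more succinct than pomsets, we need a variant of~\cite{BBBKV} that only asks short queries.
It is proved in Appendix~\ref{app:sub}.

\begin{lemma}
\label{lem:sub}
There is a procedure that, given query access to $\varphi \colon \{0,1\}^* \to \K$ of rank at most $r$, maintains a linear automaton of dimension at most $r$ and revises it upon receiving a string on which it differs from $\varphi$.
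It receives at most $2r$ such strings.
If they have length at most $l$, its queries have length at most $2l$ and its running time is polynomial in $r$ and $l$.
It need not know $r$.
\end{lemma}

For $x \in \N^d$, we write $|x| = \sum_j x_j$ and $z^x = z_1^{x_1} \cdots z_d^{x_d}$.
We identify a function $\Phi \colon \N^d \to \K^e$ with the linear map on $\K[z_1,\dots,z_d]$ that sends $z^x$ to $\Phi(x)$.
The $j$-th unit vector is $\one_j$.

\section{An Active Learning Algorithm for Fork-Join Programs}

Let $L$ be the language of an unknown unambiguous program $\A$ of size $n$ with $\kappa$ counters.
The learner knows $\Sigma$ and $\kappa$, and has two queries at its disposal:
\begin{description}
\item[Membership queries.] It submits a pomset $w$ and obtains $L(w)$.
\item[Equivalence queries.] It submits a linear recognizer $\Hyp$ (Definition~\ref{def:lr}).
It is either told that $\Hyp$ accepts $L$, or given a pomset $w$ such that $\Hyp(w) \neq L(w)$.
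\end{description}
Pomsets are written out in full.
Let $m \geq 1$ bound the size of the counterexamples.

\begin{theorem}
\label{th:main}
Algorithm~\ref{algo:learn} returns a linear recognizer of $L$ after $n^{O(\kappa+1)}$ EQs, regardless of $m$.
It is deterministic, runs in time $(n+m)^{O(\kappa+1)}$, and its MQs have size $(n+m)^{O(1)}$.
Each of its hypotheses can be evaluated on any pomset $w$ in time $(n+|w|)^{O(\kappa+1)}$.
\end{theorem}

\subsection{Data structures}

\paragraph{Two tables.}
The \emph{thread table} consists of threads $t_1, \dots, t_d$ and contexts $c_1, \dots, c_d$.
The \emph{pomset table} consists of pomsets $s_1, \dots, s_e$ and \emph{guarded} contexts $g_1, \dots, g_e$.
Both tables are initially empty, and the matrices $(L(c_i[t_j]))$ and $(L(g_i[s_j]))$ are kept invertible.

A thread $y$ and a pomset $w$ thus have unique \emph{coordinates} $\tc{y} \in \K^d$ and $\pc{w} \in \K^e$, computable with $d$ and $e$ MQs, such that
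\begin{align}
L(c[y]) &= \textstyle\sum_j \tc{y}_j \, L(c[t_j]) \label{eq:T} \\
L(g[w]) &= \textstyle\sum_j \pc{w}_j \, L(g[s_j]) \label{eq:S}
\end{align}
for all $c \in \{c_1,\dots,c_d\}$ and $g \in \{g_1,\dots,g_e\}$.

A \emph{refining pair} is a pair $(y,c)$ that violates~\eqref{eq:T}, or a pair $(w,g)$ with $g$ guarded that violates~\eqref{eq:S}.
Appending it to the relevant table preserves invertibility.
Indeed, after subtracting from the new column the combination of the old ones given by its coordinates, only its last entry is non-zero.

\paragraph{The fork function.}
For $x \in \N^d$, let $t^x$ be the parallel composition of $x_j$ copies of each $t_j$.
We define $F \colon \N^d \to \K^e$ by
\[
F(x) = \pc{t^x} \text{ if } |x| \geq 2, \qquad F(x) = 0 \text{ otherwise.}
\]
For each $j \leq e$, a \emph{sublearner} runs the procedure of Lemma~\ref{lem:sub} on $F_j \circ \val$.
Their current automata define an approximation $\Phi \colon \N^d \to \K^e$ of $F$.

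A \emph{faulty vector} is an $x$ such that $\Phi_j(x) \neq F_j(x)$ for some $j$.
We \emph{report} it by sending its shortest code to sublearner $j$.
Whenever a table grows, $F$ changes and the sublearners are restarted.

\subsection{Building the hypothesis}

\begin{definition}[Linear recognizers]
\label{def:lr}
A \emph{linear recognizer} $\Hyp$ consists of vectors $T(a) \in \K^d$ for $a \in \Sigma$, a bilinear map $\odot \colon \K^e \times \K^e \to \K^d$, linear maps $\iota \colon \K^d \to \K^e$ and $o \colon \K^e \to \K$, and a function $\Phi \colon \N^d \to \K^e$ given by linear automata.
It assigns vectors $T(y)$ to threads and $S(w)$ to pomsets:
\begin{align*}
T(w_1w_2) &= S(w_1) \odot S(w_2) && \text{if $w_2$ is a block,} \\
S(y) &= \iota(T(y)) && \text{if $y$ is a thread,} \\
S(y_1 \parallel \dots \parallel y_k) &= \Phi(\ell_1 \cdots \ell_k) && \text{if $k \geq 2$ and the $y_i$ are threads,}
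\end{align*}
where $\ell_i = \sum_j T(y_i)_j \, z_j$.
We let $\Hyp(w) = o(S(w))$.
The recognizer may also have a \emph{cutoff} $2^h$.
It then rejects any pomset whose decomposition tree has a parallel node with at least $2^h$ children.
\end{definition}

By uniqueness of the decomposition, $\Hyp(w)$ depends on the pomset $w$ alone, so no associativity test is needed.
The learner's hypothesis uses the current $\Phi$ and
\[
T(a) = \tc{a}, \qquad \one_i \odot \one_j = \tc{s_is_j}, \qquad \iota(\one_j) = \pc{t_j}, \qquad o(\one_j) = L(s_j).
\]
A teacher who knows $\A$ can answer EQs, as shown in Appendix~\ref{app:equiv}:

\begin{proposition}
\label{prop:equiv}
It is decidable whether a linear recognizer and a program accept the same language.
\end{proposition}

In particular, an exhaustive search turns the final hypothesis into a program without further queries, or into a branching automaton if $L$ is rational.

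\subsection{Certifying the hypothesis}

Expanding $\ell_1 \cdots \ell_k$ takes exponential time.
Before it submits a hypothesis, the learner therefore looks for linear relations between the \emph{shifts} $v \mapsto \Phi(u+v)$, and uses them as rewriting rules on monomials.
It considers $u$ in a box $[0,B]^d$ and $v$ below a horizon $2^h$.
From now on, $\rho = 5\kappa + 3$.

\begin{lemma}
\label{lem:certify}
Let $\Phi \colon \N^d \to \K^e$ be given by automata of total dimension $r$, where $d,e \geq 1$, and let $B \geq 3$ and $h \geq 1$.
In time $(r+d+B+h)^{O(\rho)}$, a procedure $\mathtt{Certify}(\Phi,B,h)$ returns one of the following:
\begin{enumerate}
\item A \emph{minor}: an invertible submatrix of order $B^\rho$ of the matrix $(\Phi_j(u+v))$, whose rows are the $u \in [0,B]^d$ and whose columns are the $(j,v)$ with $v \in [0,2^h)^d$.
\item A set of \emph{rules}, marked \emph{global} or \emph{local}.
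They allow $\Phi(\ell_1 \cdots \ell_k)$ to be computed for any linear forms $\ell_i$ in time $(r+d+B+k)^{O(\rho)}$, for all $k$ if they are global and for $k < 2^h$ if they are local.
They can be local only if $h < rdB^{2\rho}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:certify}.
Intuitively, we greedily collect a downward closed set of vectors in the box whose shifts are independent.
If it has fewer than $B^\rho$ elements, none of them reaches the side of the box in $\rho$ directions.
A monomial that no rule rewrites then has fewer than $\rho$ large exponents, however high its degree, so there are only polynomially many such monomials.

\begin{example}
In Example~\ref{ex:pc}, let $t_1 = a$, $t_2 = b$, $s_1 = a \parallel b$, and $g_1 = \square$.
Then $F(x) = 1$ if and only if $x_1 = x_2 \geq 1$.
If $\Phi = F$ and $2^h > B$, the procedure finds the global rules $z_1^2z_2 \to z_1$ and $z_1z_2^2 \to z_2$.
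Every monomial is rewritten to $z_1z_2$ or to a power of a single variable.
\end{example}

\subsection{The main loop}

Algorithm~\ref{algo:learn} checks each minor against the teacher.
It either finds a mistake in $\Phi$, or concludes that $B$ is too small.
If the rules are only local, it uses a cutoff, and raises the horizon only when a counterexample is large enough to pay for it.

If $d = 0$ or $e = 0$, then $S$ is zero on all parallel pomsets.
In that case there are no sublearners, $\mathtt{Certify}$ is skipped, and no cutoff is used.

\begin{algorithm}
\caption{$\mathtt{Learn}(\Sigma,\kappa)$}
\label{algo:learn}
\begin{algorithmic}[1]
\State Start with empty tables; $B \gets 3$; $h \gets 1$
\Loop
  \If{$\mathtt{Certify}(\Phi,B,h)$ returns a minor}
    \State Compute $F(u+v)$ for each of its rows $u$ and columns $(j,v)$
    \If{one of the vectors $u+v$ is faulty} report it
    \Else{} $B \gets 2B$ \label{line:B}
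    \EndIf
  \Else
    \State Build $\Hyp$, with cutoff $2^h$ if the rules are local
    \If{the EQ on $\Hyp$ succeeds} \Return $\Hyp$
    \EndIf
    \State Let $w$ be the counterexample
    \If{$\Hyp$ has a cutoff that applies to $w$} $h \gets h+1$ \label{line:h}
    \ElsIf{$\mathtt{Analyze}(w)$ returns a refining pair}
      \State Append it to its table and restart the sublearners
    \Else{} report the faulty vector returned by $\mathtt{Analyze}(w)$
    \EndIf
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Analyzing Counterexamples}

Replacing all the components of a fork by their coordinates at once would produce exponentially many pomsets.
We replace them one at a time, and keep a single term of each sum.

\begin{lemma}
\label{lem:analyze}
Let $w$ be a counterexample to which no cutoff applies.
A procedure $\mathtt{Analyze}(w)$ finds a faulty vector $x$ with $|x| \leq |w|$, or a refining pair whose first member has size at most $|w|$.
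It uses $(d+e+|w|)^{O(1)}$ MQs and evaluations of $\Phi$ on products of $k$ linear forms, where $k$ is the arity of a parallel node of $w$.
\end{lemma}

\begin{proof}
Evaluate $\Hyp$ on $w$ from the leaves up.
Compare each vector $T(y)$ met on the way with $\tc{y}$, and each $S(w')$ with $\pc{w'}$.
If they all agree, then $L(w) \neq \Hyp(w) = \sum_j \pc{w}_j L(s_j)$, so $(w,\square)$ is a refining pair.
Otherwise, consider the first disagreement.
It is not at $T(a)$ for a letter $a$, which leaves three cases.

\begin{description}
\item[Sequential composition.]
We have $\tc{w_1w_2} \neq \pc{w_1} \odot \pc{w_2}$.
Hence some context $c$ of the thread table satisfies
\[
L(c[w_1w_2]) \neq \textstyle\sum_{i,j} \pc{w_1}_i \pc{w_2}_j \, L(c[s_is_j]).
\]
If $L(c[w_1w_2]) \neq \sum_i \pc{w_1}_i L(c[s_iw_2])$, then $(w_1, c[\square \cdot w_2])$ is a refining pair.
If not, $(w_2, c[s_i \cdot \square])$ is one for some $i$.
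These contexts are guarded.

\item[A thread seen as a pomset.]
We have $\pc{y} \neq \sum_j \tc{y}_j \pc{t_j}$.
Then $(y,g_i)$ violates~\eqref{eq:T} for some $i$.

\item[Parallel composition.]
We have threads $y_1, \dots, y_k$ such that
\begin{equation}
\label{eq:gap}
\pc{y_1 \parallel \dots \parallel y_k} \neq \Phi\Big(\prod_i \sum_j \tc{y_i}_j \, z_j\Big).
\end{equation}
Process $i = 1, \dots, k$ in turn, and let $w'$ be the parallel composition of the current threads other than $y_i$.
If $(y_i, g[\square \parallel w'])$ violates~\eqref{eq:T} for some $g$ in the pomset table, return this pair.
Otherwise,
\[
\pc{y_i \parallel w'} = \textstyle\sum_j \tc{y_i}_j \pc{t_j \parallel w'}.
\]
The right side of~\eqref{eq:gap} expands in the same way, by linearity and since $\tc{t_j} = \one_j$.
So for some $j$, replacing $y_i$ by $t_j$ preserves~\eqref{eq:gap}, and we make this replacement.
After $k$ steps, \eqref{eq:gap} reads $F(x) \neq \Phi(x)$ with $|x| = k$. \qed
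\end{description}
\end{proof}

Consequently, all the $t_j$ and $s_j$ have size at most $m$.
Each new context is $\square$, or exceeds the size of an earlier one by at most $m^2$.

\section{Termination, Correctness and Complexity}

\subsection{Three rank bounds}

Let $\mu(w) \in \K^{Q \times Q}$ count the runs of $\A$ on $w$ between each pair of states, modulo~$2$.
As $\A$ is unambiguous, $L(w) = \sum_{p \in Q_0, q \in Q_1} \mu(w)_{pq}$.
This is our only use of unambiguity.

For a fork $f$, let $\K[W_f]$ be the commutative algebra of finite formal sums of weights.
Let $\Lambda_f \colon \K[W_f] \to \K$ be the linear extension of the characteristic function of $G_f$.
For a thread $y$, put $\theta_f(y) = \sum_{(p,\omega,q) \in D_f} \mu(y)_{pq} \, \omega$.
The definition of runs yields, for pomsets $w_1,w_2$ and $k \geq 2$ threads $y_i$,
\begin{equation}
\label{eq:mu}
\begin{aligned}
\mu(w_1w_2) &= \mu(w_1)\mu(w_2), \\
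\mu(y_1 \parallel \dots \parallel y_k) &= \textstyle\sum_f \Lambda_f\big(\theta_f(y_1) \cdots \theta_f(y_k)\big) \, E_f,
\end{aligned}
\end{equation}
where the matrix $E_f$ has a single $1$, in position $(p_f,q_f)$.

\begin{lemma}[Size of the tables]
\label{lem:tables}
For each context $c$, there is a linear form $\lambda_c$ such that $L(c[w]) = \lambda_c(\mu(w))$ for all threads $w$, and for all pomsets $w$ if $c$ is guarded.
Hence $d, e \leq n^2$.
\end{lemma}

\begin{proof}
Follow the path from $\square$ to the root in the decomposition tree of $c$.
Under either assumption, $w$ does not merge with a parallel node.
So after the substitution, each sequential node on the path is still a thread, and each parallel node has the same number of components.
By~\eqref{eq:mu}, the matrix of each node is a fixed linear function of that of its child on the path.
Composing these maps gives $\lambda_c$.
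The invertible matrices of both tables thus factor through $\K^{Q \times Q}$. \qed
\end{proof}

Assume that $d,e \geq 1$ and let $\Theta_f(x) = \prod_j \theta_f(t_j)^{x_j}$.
The $g_i$ are guarded, so $\pc{w}$ is a linear function of $\mu(w)$.
Thus there are constants $\gamma_{jf} \in \K$ such that
\begin{equation}
\label{eq:F}
F_j(x) = \textstyle\sum_f \gamma_{jf} \, \Lambda_f(\Theta_f(x)) \qquad \text{whenever } |x| \geq 2.
\end{equation}
Note that every weight $(\xi,\eta)$ occurring in $\Theta_f(x)$ satisfies $\|\eta\|_\infty \leq n|x|$.

\begin{lemma}[Rank of the shifts]
\label{lem:shifts}
If $B \geq n$, the matrix $(F_j(u+v))$ with rows $u \in [0,B]^d$ and columns $(j,v)$, $v \in \N^d$, has rank less than $B^\rho$.
\end{lemma}

\begin{proof}
We have $\Theta_f(u+v) = \Theta_f(u)\Theta_f(v)$.
So by~\eqref{eq:F}, the rows with $|u| \geq 2$ depend linearly on the tuple $(\Theta_f(u))_f$.
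These tuples lie in a space of dimension at most $n(2ndB+1)^\kappa$.
There are $d+1$ other rows.
Since $d \leq B^2$ and $3 \leq n \leq B$, the rank is at most $B^{5\kappa+1} + B^2 + 1 < B^{5\kappa+3}$. \qed
\end{proof}

\begin{lemma}[Rank in binary]
\label{lem:binary}
Each function $F_j \circ \val$ has rank at most $r_0 = dn(6dn+1)^\kappa + d + 1$.
\end{lemma}

\begin{proof}
Let $F'_j$ be the right side of~\eqref{eq:F}, taken on all of $\N^d$.
Fix a prefix $\sigma$ of length $id + k$, where $0 \leq k < d$, and let $u = \val(\sigma)$.
For any suffix $\sigma'$, we have $\val(\sigma\sigma') = u + 2^iv$ with $v = \val(0^k\sigma')$.
Therefore
\[
\Theta_f(\val(\sigma\sigma')) = \Theta_f(u) \, \Theta_f(v)^{2^i}.
\]
Squaring is additive in the commutative algebra $\K[W_f]$.
So $\Theta_f(v)^{2^i}$ is the sum of the $(\xi^{2^i}, 2^i\eta)$, where $(\xi,\eta)$ ranges over the weights occurring in $\Theta_f(v)$.

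Let $(\xi_0,\eta_0)$ occur in $\Theta_f(u)$.
Its product with $(\xi^{2^i}, 2^i\eta)$ belongs to $G_f$ if and only if
\[
\xi_0\xi^{2^i} \in P_f \quad \text{and} \quad \eta \geq b, \qquad \text{where } b = \lceil (b_f - \eta_0)/2^i \rceil .
\]
The entries of $u$ are less than $2^{i+1}$, so $\|\eta_0\|_\infty \leq 2^{i+1}dn$ and $\|b\|_\infty \leq 3dn$.
This last bound does not depend on $i$.

Let $\Lambda_{\xi,b}$ be the linear extension of the characteristic function of the set $\{\xi\} \times \{\eta \mid \eta \geq b\}$.
We have shown that the row of $\sigma$ in the Hankel matrix of $F'_j \circ \val$ is a sum of functions
\[
\sigma' \mapsto \Lambda_{\xi,b}\big(\Theta_f(\val(0^k\sigma'))\big), \qquad 0 \leq k < d, \quad \xi \in M_f, \quad \|b\|_\infty \leq 3dn .
\]
Over all forks, there are at most $dn(6dn+1)^\kappa$ such functions.

Finally, $F_j - F'_j$ vanishes when $|x| \geq 2$.
In its Hankel matrix, the row of a prefix without a $1$ depends only on its length modulo $d$.
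Every other row is a multiple of the characteristic function of $0^*$.
The rank of this correction is thus at most $d+1$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{Termination.}
Every iteration but the last does one of four things.
\begin{itemize}
\item \emph{It extends a table.}
This happens at most $2n^2$ times, by Lemma~\ref{lem:tables}.

\item \emph{It reports a faulty vector.}
While the tables are unchanged, this happens at most $2er_0$ times, by Lemmas~\ref{lem:sub} and~\ref{lem:binary}.
Moreover, the automata of $\Phi$ have total dimension $r \leq e(r_0+1) = n^{O(\kappa+1)}$.

\item \emph{It doubles $B$.}
On Line~\ref{line:B}, the minor is also a submatrix of $(F_j(u+v))$.
By Lemma~\ref{lem:shifts}, this implies $B < n$.
Hence $B < 2n$ throughout.

\item \emph{It increments $h$.}
On Line~\ref{line:h}, the rules are local.
By Lemma~\ref{lem:certify}, this implies $h < rdB^{2\rho} = n^{O(\kappa+1)}$.
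\end{itemize}
There are thus $n^{O(\kappa+1)}$ iterations, each with at most one EQ.

\paragraph{Correctness.}
The algorithm only returns after a successful EQ.

\paragraph{Symbol complexity.}
The pomsets in the tables have size at most $m$, and their contexts have size $O(n^2m^2)$.
Line~\ref{line:h} requires a counterexample of size at least $2^h$, so $2^h \leq 2m$ throughout.

The vectors $u+v$ of a minor and all reported vectors therefore have entries at most $2n+2m$.
Their shortest codes have length at most $d\log_2(4n+4m)$.
By Lemma~\ref{lem:sub}, the sublearners query strings at most twice as long, which encode vectors with entries $O((n+m)^2)$.
So every MQ, including those of $\mathtt{Analyze}$ and those used to build $\Hyp$, has size $(n+m)^{O(1)}$.

\paragraph{Time complexity.}
A hypothesis with local rules has a cutoff, so its rules suffice to evaluate it on any pomset.
By Lemma~\ref{lem:certify}, this takes time $(n+|w|)^{O(\kappa+1)}$.
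The rules also suffice for the evaluations made by $\mathtt{Analyze}$, which is only called if no cutoff applies.
Lemmas~\ref{lem:sub}, \ref{lem:certify} and~\ref{lem:analyze} now bound the cost of an iteration by $(n+m)^{O(\kappa+1)}$. \qed

\subsection{On the two restrictions}

In the following statement, learners use MQs and EQs, and their hypotheses can be evaluated in polynomial time.

\begin{proposition}
\label{prop:hard}
A learner for all programs without counters that is polynomial in $n$ and $m$ would yield a polynomial learner for nondeterministic word automata.
A learner for unambiguous programs that is polynomial in $n$, $m$ and $\kappa$ would yield a polynomial learner for CNF, hence for DNF, formulas.
\end{proposition}

\begin{proof}
A word automaton is a program without forks.

For a CNF formula on at least two variables, take one letter per literal and a single fork with one branch per letter.
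Two inequalities per variable state that its two literals occur exactly once in total.
One inequality per clause states that some literal of the clause occurs.
This program is unambiguous and accepts the satisfying assignments, written as parallel pomsets.

In both cases, answer $0$ to MQs on pomsets that are not words (resp. assignments), and restrict each hypothesis to words (resp. assignments).
Stop as soon as this restriction is correct. \qed
\end{proof}

Angluin and Kharitonov~\cite{AK} proved that nondeterministic automata are not even polynomially predictable with MQs, assuming that RSA is hard to invert.
The polynomial learnability of DNF formulas is a long-standing open problem.

\section{Learning Wide Forks}

Our programs describe $a_1 \parallel \dots \parallel a_N$ only at the price of many counters or of a large size.
This cost disappears if threads can be told apart by observation.

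Fix a \emph{naming function} from threads to $\{1,\dots,N\}$, computable in polynomial time and known to the learner.
An example is the least label of a minimal event, which may be the name of the procedure that the thread runs.

\begin{definition}[Named programs]
In a \emph{named program}, each fork $f$ has, for every name $i$, its own monoid, $\kappa$ counters, branches, and guard $G_{f,i}$.
Any thread that has a run between the two states of a branch for name $i$ must be named $i$.
A run through $f$ requires, for every $i$, that the product of the weights of the components named $i$ belong to $G_{f,i}$, the empty product being the unit.
The size is defined as before, summing over all the monoids.
\end{definition}

The language $\{a_1 \parallel \dots \parallel a_N\}$ has an unambiguous named program of size $O(N)$ with $\kappa = 0$.

\begin{theorem}
\label{th:wide}
Given the naming function and $\kappa$, the language of an unambiguous named program of size $n$ can be learnt with $n^{O(\kappa+1)}$ EQs in time $(n+m)^{O(\kappa+1)}$.
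The hypotheses are linear recognizers composed with a polynomial-time encoding of pomsets.
\end{theorem}

\begin{proof}
We use four new letters $\flat$, $\sharp$, $\triangleleft$, $\triangleright$.
The encoding $w \mapsto \widehat{w}$ fixes letters and commutes with sequential composition.
For a parallel pomset $w$, let $i_1 < \dots < i_s$ be the names of its components.
Let $X_j$ be the parallel composition of $\sharp$ and of the encodings of the components named $i_j$.
We put
\[
\widehat{w} = \flat \parallel ({\triangleleft} \cdot X_1 \cdots X_s \cdot {\triangleright}).
\]
This map is injective, preserves shapes, and increases sizes by a constant factor.
It can be computed and inverted, and its image recognized, in polynomial time.

We build an ordinary program for $\widehat{L}$.
Replace each fork $f$ by a fork that uses two branches exactly once each.
The first reads $\flat$.
The second goes through new states $(i,k)$, where $i \in \{0,\dots,N\}$ is the last name treated and $k \in \{0,1,2\}$ counts the components read so far, up to $2$:
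\begin{itemize}
\item It enters $(0,0)$ by reading $\triangleleft$.
\item For $j > i$ and $k' \in \{1,2\}$, there is a fork from $(i,k)$ to $(j,\min(2,k+k'))$, provided that $G_{f,i'}$ contains the unit whenever $i < i' < j$.
This fork has the branches and guard of $f$ for name $j$, and a branch that reads $\sharp$.
A constant-size factor in its monoid checks that $\sharp$ occurs once, and that there is one other component if $k' = 1$, or at least two if $k' = 2$.
\item It exits from $(i,2)$ by reading $\triangleright$, provided that $G_{f,i'}$ contains the unit for all $i' > i$.
\end{itemize}
By induction on size, every run between two original states reads an encoding $\widehat{w}$, and these runs are in bijection with the original runs on $w$.
Indeed, the components other than $\sharp$ read by an inner fork encode threads by induction, and these threads have name $j$ by assumption.
The states $(i,k)$ visited are therefore determined by $w$.

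The new program is unambiguous, has $\kappa$ counters and size $n^{O(1)}$, and accepts $\widehat{L}$.
Run Algorithm~\ref{algo:learn} on $\widehat{L}$.
Answer an MQ by decoding it, or by $0$ if it is not an encoding.
For a hypothesis $\Hyp$, submit $w \mapsto \Hyp(\widehat{w})$.
Stop if it is correct, and encode the counterexample otherwise. \qed
\end{proof}

\section{Conclusion and Further Developments}

Efficient learning of a pomset language does not require a finite algebra.
For a fixed number of counters, it suffices that a small unambiguous program accept the language.
Several questions remain:
\begin{description}
\item[Anonymous wide forks.]
We do not know whether Theorem~\ref{th:wide} holds when the names are hidden from the learner.
\item[Readable models.]
Our translation of the final hypothesis into a program is effective, but not efficient.
\item[Practical cost.]
We have neither optimized the exponents nor implemented the algorithm.
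A comparison with~\cite{PADDP} on programs whose PRs are large would be a natural first experiment.
\end{description}

\appendix

\section{Expressiveness of Programs}
\label{app:expr}

We prove Proposition~\ref{prop:expr}.

\paragraph{Branching automata.}
A branching automaton has initial and final states, letter transitions, forks $(p,\{p_1,\dots,p_k\})$, and joins $(\{q_1,\dots,q_k\},q)$, where the braces denote multisets and $k \geq 2$.
Runs compose sequentially as usual.
Such a fork and join combine runs from $p_i$ to $q_i$ on non-empty pomsets $w_i$ into a run from $p$ to $q$ on $w_1 \parallel \dots \parallel w_k$.

The \emph{type} $\tau(w)$ is the set of pairs $(p,q)$ such that $w$ has a run from $p$ to $q$.
Then $\tau(w_1w_2)$ is the composition $\tau(w_1)\tau(w_2)$ of relations.

Consider the context-free grammar whose terminals are the binary relations $\pi$ on states.
It has a rule $X_{pq} \to \pi$ whenever $(p,q) \in \pi$, and a rule $X_{pq} \to X_{p_1q_1} \cdots X_{p_kq_k}$ for every fork and join as above and every way of pairing their states.
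For a parallel pomset $w$, let $x$ count its components of each type.
Then $(p,q) \in \tau(w)$ if and only if $x$ counts the letters of a word derived from $X_{pq}$.
By Parikh's theorem~\cite{Parikh}, this condition is effectively Presburger definable.

Quantifier elimination gives an integer $N$ and finitely many linear inequalities, say $\kappa$, such that $\tau(w)$ is determined by their truth values at $x$ and by $x \bmod N$.
Call a choice of these data a \emph{cell}.
Over the integers, the negation of an inequality is an inequality.
So each cell is described by a guard with $\kappa$ counters, for suitable weights $\omega_\pi$ given to the types, the monoid being a power of $\Z/N\Z$.

The states of our program are the relations $\pi$.
The identity $\mathrm{id}$ is initial, and $\pi$ is final if it links an initial to a final state.
Letter $a$ leads from $\pi$ to $\pi\,\tau(a)$.
For every $\pi$ and every cell that determines a type $\pi'$, there is a fork from $\pi$ to $\pi\pi'$, with the guard of the cell and the branches $(\mathrm{id},\omega_{\pi''},\pi'')$ for all $\pi''$.
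By induction, every pomset $w$ has exactly one run from each state $\pi$, and this run ends in $\pi\,\tau(w)$.
The program is thus unambiguous and equivalent to the automaton.

\paragraph{Pomset recognizers.}
A PR is a finite set $R$ with two monoid operations $\cdot$ and $\parallel$ that share a unit $1$, the second being commutative.
It maps letters to $R$, and accepts the pomsets whose value lies in a given subset of $R$.

Take $R$ as the set of states, with $1$ initial and the given subset final.
Letters act by right multiplication.
For $p, \xi \in R$, add a fork from $p$ to $p \cdot \xi$ with monoid $(R,\parallel)$, guard $\{\xi\}$, and branches $(1,\xi',\xi')$ for $\xi' \in R$.
The same induction applies, and the monoids have total size $|R|^3$. \qed

\section{Learning Linear Automata with Short Queries}
\label{app:sub}

We prove Lemma~\ref{lem:sub}.
Let $E$ consist of the empty string and of all the suffixes of the strings received so far.
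Let $l$ be the largest length in $E$.
The \emph{row} of a string $\sigma$ is $(\varphi(\sigma\sigma'))_{\sigma' \in E}$.

\paragraph{The automaton.}
We examine strings by increasing length: first the empty string, then the one-bit extensions of the retained strings of length less than $l$.
A string is \emph{retained} if its row is independent of the rows retained before.
The row of every examined string thus has an \emph{expansion} as a sum of rows of retained strings that are no longer than it.
At most $r$ strings are retained, and they form a prefix-closed set.

The coordinates of the automaton are the retained strings.
Its initial vector is the expansion of the empty string.
On bit $b$, coordinate $\sigma$ is sent to the expansion of $\sigma b$ if $|\sigma| < l$, and to $0$ otherwise.
Its output is $\varphi(\sigma)$.
All the queries have length at most $2l$.

\paragraph{Progress.}
Suppose that the automaton errs on $\zeta$.
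If $|\zeta| > l$ and some retained string has length $l$, then $l < r$ by prefix closure, and $l$ is about to increase.
This happens at most $r$ times.

Otherwise, reading $\zeta$ only uses transitions given by expansions.
Suppose that all the expansions remained valid on the suffixes of $\zeta$.
By induction, for each factorization $\zeta = \zeta'\zeta''$, we would have $\varphi(\zeta) = \sum_\sigma \varphi(\sigma\zeta'')$, where $\sigma$ ranges over the support of the state vector of $\zeta'$.
Taking $\zeta' = \zeta$ contradicts the error.

So some linear relation between rows holds on $E$ but fails on a suffix of $\zeta$.
The rank of the Hankel columns indexed by $E$ therefore increases, which also happens at most $r$ times. \qed

\section{Correctness of \texttt{Certify}}
\label{app:certify}

We prove Lemma~\ref{lem:certify}.
Let $\prec$ order $\N^d$ by degree $|x|$, then lexicographically.
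This order is compatible with addition.
The \emph{row} of $u$ is the family of all $\Phi_j(u+v)$ with $j \leq e$ and $v \in [0,2^h)^d$.

\subsection{The procedure}

Start from $O = \emptyset$.
A \emph{candidate} is a vector $u \in [0,B]^d$ not yet examined such that $u - \one_i \in O$ whenever $u_i > 0$.
Repeatedly examine the least candidate $u$:
\begin{itemize}
\item If its row is independent of those of $O$, add $u$ to $O$.
If now $|O| = B^\rho$, stop and return a minor whose rows are indexed by $O$.
\item Otherwise its row is the sum of the rows of some $O_u \subseteq O$.
Record the \emph{rule} $z^u \to \sum_{u' \in O_u} z^{u'}$.
\end{itemize}
Vectors are examined in increasing order, so $u' \prec u$ for all $u' \in O_u$.
The set $O$ is downward closed, and at most $dB^\rho + 1$ vectors are examined.

If no candidate remains, return the rules.
They are \emph{global} if each equality $\Phi(u+v) = \sum_{u' \in O_u} \Phi(u'+v)$ holds for all $v \in \N^d$, and \emph{local} otherwise.

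\subsection{Testing independence}

Rows are exponentially long, so we handle them through automata.
For $u \in \N^d$, the function $\sigma \mapsto \Phi(u + \val(\sigma))$ is computed by running the automata of $\Phi$ behind an adder.
The adder stores the position modulo $d$ and a carry $u'$, initially $u$.
On reading a bit $b$ of entry $i$, it passes on $(b+u'_i) \bmod 2$ and replaces $u'_i$ by $\lfloor (b+u'_i)/2 \rfloor$.
The output is the one obtained after $dB$ further zeros, which empty the carry.

The carry always satisfies $u' \leq u$ entrywise.
If $u$ is a candidate or belongs to $O$, all such vectors other than $u$ are in $O$.
Hence there are at most $|O| + 1 \leq B^\rho$ carries.
When $u$ is examined, the direct sum of these automata over $O \cup \{u\}$ thus has dimension at most $R = rdB^{2\rho}$.

Explore this sum breadth first, as in~\cite{Tzeng}, retaining and extending only the strings whose state vector is independent of the earlier ones.
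This yields at most $R$ strings, each of length less than $R$.
The state vector of any string is a sum of those of retained strings that are no longer than it.

The vectors of $[0,2^h)^d$ are those that have a code of length at most $dh$.
So a linear relation between the rows of $O \cup \{u\}$ holds if and only if it holds on the columns given by retained strings of length at most $dh$.
It holds on all of $\N^d$ if and only if it holds on all the retained strings.

Gaussian elimination therefore tests independence, finds the rules or the minor, and decides whether the rules are global, within the stated time.
If $h \geq R$, the two tests coincide and the rules are global.

\subsection{Evaluating products}

Assume that rules were returned, so that $|O| < B^\rho$.
Call $x \in \N^d$ \emph{reduced} if its truncation $(\min(x_i,B))_i$ belongs to $O$.
Reduced vectors form a downward closed set that contains $O$.
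A non-reduced vector that is minimal for the entrywise order equals its truncation.
It was thus a candidate, and is the left side of a rule.

If $u \in O$ has $s$ entries equal to $B$, then $(B+1)^s \leq |O| < B^\rho$, so $s < \rho$.
Consequently, there are at most $B^\rho(k+1)^\rho$ reduced vectors of degree at most $k$, and they are easily listed.

Call $x$ \emph{near} if $x = 0$, or if $x = u + \one_i$ for some reduced $u$ and some $i$.
For the near vectors $x$ of degree at most $k$, in increasing order, we compute a sum $\nf(x)$ of reduced monomials that are all $\preceq x$:
\begin{itemize}
\item If $x$ is reduced, $\nf(x) = z^x$.
\item If $x$ is the left side of a rule, $\nf(x)$ is its right side.
\item Otherwise, some $x' = x - \one_j$ is not reduced.
Write $x = u + \one_i$ with $u$ reduced.
Then $j \neq i$, so $x' = (u - \one_j) + \one_i$ is near.
We put
\[
\nf(x) = \sum_{z^{u'} \text{ in } \nf(x')} \nf(u' + \one_j).
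\]
Each $u' + \one_j$ is near, and it precedes $x$ because $u' \prec x'$.
\end{itemize}
This table is built in time $(d+B+k)^{O(\rho)}$.

We claim that $\Phi\big((z^x - \nf(x))z^v\big) = 0$ whenever $|x| + |v| < 2^h$, and for all $v$ if the rules are global.
This is clear in the first two cases.
In the third, it follows by induction from the identity
\[
z^x - \nf(x) = z_j\big(z^{x'} - \nf(x')\big) + \sum_{z^{u'} \text{ in } \nf(x')} \big(z^{u'+\one_j} - \nf(u'+\one_j)\big),
\]
in which no degree exceeds $|x|$.

Given linear forms $\ell_1, \dots, \ell_k$, let $P_0 = \nf(0)$.
Obtain $P_i$ by applying $\nf$ to each monomial of $P_{i-1}\ell_i$; these monomials are near and have degree at most $i$.
If $k < 2^h$ or the rules are global, the claim shows that $\Phi(P_i\,\ell_{i+1} \cdots \ell_k) = \Phi(\ell_1 \cdots \ell_k)$ for all $i$.
Finally, $P_k$ has at most $B^\rho(k+1)^\rho$ monomials, and we run the automata of $\Phi$ on each of them. \qed

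\section{Deciding Equivalence Queries}
\label{app:equiv}

We prove Proposition~\ref{prop:equiv}.
A set of vectors of natural numbers is \emph{automatic} if its codes form a regular language.
Automatic sets include the Presburger definable sets, are effectively closed under first-order definitions, and have decidable emptiness~\cite{BHMV}.
A function with finite range is automatic if the preimage of each value is.

We first show that, on a parallel pomset, $S$ is an automatic function of the numbers $x_\ell$ of components whose vector $T$ gives the linear form $\ell$.
Let $P_i$ be the product of the forms $\ell$ such that bit $i$ of $x_\ell$ is $1$.
It has degree at most $2^d$.
By additivity of squaring,
\[
\Phi\Big(\prod_\ell \ell^{x_\ell}\Big) = \Phi\Big(\prod_i P_i^{2^i}\Big) = \sum_{u_0,u_1,\dots} \Phi\Big(\sum_i 2^iu_i\Big),
\]
where $z^{u_i}$ ranges over the monomials of $P_i$.
A linear automaton computes this sum.
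After reading the $i$-th bits of the $x_\ell$, it sums over $u_i$, adds $u_i$ to a carry with entries at most $2^d$, and passes the low bits to the automata of $\Phi$.
It empties the carry at the end.
Over $\K$ it has finitely many state vectors, so the function is automatic.

Now let the \emph{profile} of a pomset record its shape, its vector $S$, its vector $T$ if it is a thread, whether the cutoff applies to it, and the pairs of states of the program between which it has a run.
There are finitely many profiles, and a profile determines acceptance by both machines.

The profile of $w_1w_2$, where $w_2$ is a block, is determined by those of $w_1$ and $w_2$.
The profile of a parallel pomset is an automatic function of the numbers of its components of each profile.
For $S$, this was shown above.
The cutoff is a Presburger condition.
So is the existence of a run, since one can quantify over the number of components of each profile that use each branch, and powers in a finite monoid are ultimately periodic.

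We can therefore compute the set of profiles of all pomsets by saturation, starting from the letters.
The two machines are equivalent if and only if they agree on each of these profiles.
If they do not, enumerating pomsets yields a counterexample. \qed

\end{document}
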